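# Halfspace Learning, Interaction, and Nonmalicious Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study statistical query learning in Baum's nonmalicious distribution model, where the target is drawn from a known prior, independently of an arbitrary unknown distribution on the examples. We prove that a uniformly random halfspace in $n$ dimensions can be learned to expected error $\epsilon$ from

$$O(n^6/\epsilon^6)\ \text{ queries of tolerance }\ \Omega(\epsilon^{10}/n^8),$$

all chosen in advance. It can therefore be learned by a noninteractive locally private protocol with polynomially many users. If the distribution may depend on the target, a theorem of Dagan and Feldman shows that $\exp(n^{\Omega(1)})$ users are needed.

More generally, take any prior on any class of polynomial dual VC dimension. We give one learner that does not know the distribution but matches, to within $\epsilon$, every statistical query learner that does. It uses the same number of rounds and has polynomial overhead in queries and tolerance. All of our bounds concern information: we do not obtain polynomial running time.

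**Keywords:** Computational learning theory, statistical queries, local privacy.

## 1 Introduction

In the PAC model, an adversary may tailor the distribution of the examples to the function being learned. Baum [2] proposed to remove this power. In his *nonmalicious distribution (NMD) model*, the distribution $D$ is still arbitrary and unknown, but the target is drawn from a prior, independently of $D$. For halfspaces, the standard prior makes the normal vector uniform on the sphere.

How much does this independence help? Long [16] showed that it lets linear programming learn halfspaces with a polynomial number of arithmetic operations, whatever the precision of the examples. A learner with this property has since been found for the PAC model too [9]. In this paper we exhibit an exponential gap between the two models for halfspaces. The gap comes from a general principle: for statistical query learning in the NMD model, an unknown distribution is nearly as good as a known one.

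A *statistical query* [15] asks for the approximate expectation of a bounded function of a labeled example. Up to polynomial factors, such queries capture what a server can learn when each user holds one example and sends one locally private message [14]. Queries asked in a single batch correspond to protocols without interaction. Smith, Thakurta and Upadhyay [17] asked whether interaction is needed to fit linear models privately. Daniely and Feldman [6] showed that learning without interaction requires a large margin, and asked whether a margin suffices. Dagan and Feldman [5] showed that it does not: even halfspaces with inverse polynomial margin cost $\exp(n^{\Omega(1)})$.

For Baum's model, the best one-round bounds that we know how to extract from earlier methods are $(n/\epsilon)^{O(n)}$, by discretization, and $n^{\mathrm{poly}(1/\epsilon)}$, by low-degree approximation as in [7]. We prove that

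$$O(n^6/\epsilon^6)\ \text{ queries of tolerance }\ \Omega(\epsilon^{10}/n^8)$$

suffice in one round, for every $D$ (Theorem 4). The lower bound of [5] persists for a uniformly random target if $D$ is chosen after the target (Proposition 6). The gap is thus due to independence alone.

Polynomial one-round bounds also hold for every prior on halfspaces with inverse polynomial margin. They hold for well-specified logistic regression with any prior on parameters of polynomially bounded norm (Theorem 7). For general priors on halfspaces, the margin condition cannot simply be dropped (Theorem 10).

Theorem 9 extends the phenomenon to arbitrary concept classes and any number of rounds. For each prior, we give an $r$-round learner that competes, on every $D$, with the best $r$-round learner designed for that $D$. Its overhead is polynomial in the query parameters and the dual VC dimension, which is at most $n$ for every class over $\{0,1\}^n$. The corresponding statement for the PAC model is false for one round [5, 6], and Feldman [10] showed that it is false for unlimited rounds.

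Our results bound queries, tolerance, users and rounds. In the halfspace protocol, each user does $O(n)$ arithmetic operations and sends one bit. The server, however, solves a fitting problem and a sampling problem for which we have no polynomial time algorithm. Whether the server can be made efficient is open.

The closest earlier result is also due to Daniely and Feldman [6]. They learn large-margin halfspaces with one batch of queries that involve the labels, together with many adaptive queries that do not. Their labeled queries measure the vector $\mathbf E[yx]$. As in Chow's theorem [4], this vector determines the halfspace once $D$ is known. The difficulty is that a single batch of queries cannot reveal how $D$ behaves on all halfspaces.

We learn how $D$ behaves on *most* halfspaces. Along with the target's vector, we measure the vectors of many decoys drawn from the prior, and we fit a distribution $\hat D$ to the decoys. Since the target is distributed like one more decoy, $\hat D$ predicts its vector too. This is not yet enough, because a halfspace that explains the measurements under $\hat D$ might be one on which $\hat D$ is wrong. We therefore use $\hat D$ to partition the halfspaces into cells, and output a random member of the target's cell. The output is then also distributed like a decoy, so $\hat D$ is accurate on it.

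Several ingredients are borrowed. Sampling from the target's cell is the Gibbs rule of [11]. Randomly shifted grids are used to stabilize statistical queries in [12]. Theorem 9 describes a concept by its similarities to random landmarks, as [1] does for examples. The lower bound uses a hidden direction in Gaussian space, as in [8].

## 2 Preliminaries

A *concept class* is a family of functions $f_w:X\to[-1,1]$, indexed by $w\in W$. Given a distribution $D$ on $X$, an *example* of $w$ is a pair $(x,y)$ with $x\sim D$, $y\in\{-1,1\}$ and $\mathbf E[y\mid x]=f_w(x)$. If $f_w$ is $\pm1$-valued, this means $y=f_w(x)$. For $h:X\to[-1,1]$, let

$$\mathrm{err}_D(h,w)=\tfrac12\,\mathbf E_{x\sim D}|h(x)-f_w(x)|.$$

For $\pm1$-valued functions, this is the probability of disagreement. Write $\langle f,g\rangle_D=\mathbf E_D[fg]$, with norm $\|\cdot\|_D$. We make the customary measurability assumptions.

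A *halfspace* is a function $f_w(x)=\mathrm{sgn}(w\cdot x)$, where $w\in\mathbb R^n$ is a unit vector, $n\ge2$, and $\mathrm{sgn}(0)=1$. Thresholds can be handled by adding a constant coordinate. Let $\bar x=x/\|x\|_2$, with $\bar 0=0$.

A class has *dual VC dimension* at most $d$, where $d\geq1$, if for every $\theta$ the family of sets

$$\{w:f_w(x)\ge\theta\},\qquad x\in X,$$

has VC dimension at most $d$. We may take $d=n$ for halfspaces, and $d=\log_2|X|$ when $2\le|X|<\infty$.

A *query* is a function $\phi:X\times\{-1,1\}\to[-1,1]$. An answer is *valid* for tolerance $\tau$ if it is within $\tau$ of $\mathbf E\,\phi(x,y)$. An *oracle* is any rule for giving valid answers. It may be randomized, and may depend on $D$, $w$ and the queries asked so far. Following [3], we can write $\phi(x,y)=\phi_0(x)+y\psi(x)$ with $|\psi|\le1$, so that

$$\mathbf E\,\phi(x,y)=\mathbf E_D\phi_0+\langle\psi,f_w\rangle_D. \tag{1}$$

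An *$r$-round learner* is a randomized procedure that submits $r$ batches of queries and then outputs a hypothesis $h$. Each batch may depend on the answers to earlier batches.

In the NMD model, a prior $P$ on $W$ is known to the learner. First $D$ is fixed, and then $w$ is drawn from $P$. A learner *has error at most $\eta$ on $D$* if, for every oracle,

$$\mathbf E\,\mathrm{err}_D(h,w)\le\eta,$$

where the expectation is over $w$ and all random choices. By Markov's inequality, error at most $\epsilon^2$ gives the criterion of [16], namely accuracy $\epsilon$ with probability $1-\epsilon$.

A protocol is *noninteractive and $\xi$-locally private* if it has the following form. Each user holds one independent example and sends one message, according to instructions fixed before any message is sent. Changing the example changes the probability of any message by a factor of at most $e^\xi$.

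A *random grid of mesh $\alpha$* is $\alpha(\mathbb Z+\theta)$, with $\theta$ uniform in $[0,1)$. Let $[s]_\alpha$ be the greatest grid point not exceeding $s$. A fixed interval of length $L$ meets the grid with probability at most $L/\alpha$. If it misses the grid, then $[\cdot]_\alpha$ is constant on it.

## 3 The analysis

We begin with two standard facts. For a distribution $Q$ on $W$, independent draws $u_1,\dots,u_M$ from $Q$, and a class $G$ of real functions on $W$, let

$$\mathrm{dev}(G)=\sup_{g\in G}\Big(\mathbf E_{u\sim Q}|g(u)|-\frac1M\sum_{k=1}^M|g(u_k)|\Big).$$

**Lemma 1** *There is a constant $c\ge1$ such that the following hold.*

*(a) Suppose the dual VC dimension is at most $d$. Let $G$ consist of the functions $u\mapsto\int f_u\,d\sigma$, where $\sigma$ is a signed measure on $X$ with $|\sigma|(X)\le2$. Then $\mathbf E\,\mathrm{dev}(G)\le c\sqrt{d/M}$.*

*(b) Fix $D$. Let $G$ consist of the functions $u\mapsto\langle h,f_u\rangle_D$ with $\|h\|_D\le2$. Then $\mathbf E\,\mathrm{dev}(G)\le4/\sqrt M$.*

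**Proof:** Let $s_1,\dots,s_M$ be independent uniform signs. Symmetrization and contraction (see [18]) give

$$\mathbf E\,\mathrm{dev}(G)\le\frac2M\,\mathbf E\sup_{g\in G}\sum_k s_kg(u_k).$$

In (b), the supremum is at most $2\|\sum_ks_kf_{u_k}\|_D$, whose expectation is at most $2\sqrt M$.

In (a), it is at most $2\sup_x|\sum_ks_kf_{u_k}(x)|$. Write $f_u(x)=\mathbf E_\theta\,\mathrm{sgn}(f_u(x)-\theta)$, with $\theta$ uniform in $[-1,1]$, and move this expectation outside the supremum. For each $\theta$, the Rademacher bound for classes of VC dimension $d$ (see [18, Chapter 8]) gives

$$\mathbf E\sup_x\Big|\sum_ks_k\,\mathrm{sgn}(f_{u_k}(x)-\theta)\Big|=O(\sqrt{dM}).\qquad\square$$

**Lemma 2** *Let $g$ and $\tilde g$ be independent, identically distributed, bounded random elements of a Hilbert space. If $\|\psi\|\le1$, then*

$$\mathbf E\langle\psi,g\rangle^2\le\big(\mathbf E\langle g,\tilde g\rangle^2\big)^{1/2}.$$

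**Proof:** The left side is at most the operator norm of $\mathbf E[g\otimes g]$. The right side is its Hilbert–Schmidt norm. □

Our learners are built from the one-round procedure of Figure 1. Its inputs are a distribution $Q$ on $W$, test functions $\psi_1,\dots,\psi_N:X\to[-1,1]$, and numbers $\beta,\delta\in(0,1]$.

---

1. Set $\alpha=\dfrac{\delta\beta}{16N}$, $\ M=\Big\lceil\dfrac{c^2d}{\alpha^2}\Big\rceil$ and $\tau_0=\dfrac{\delta\alpha}{4MN}$.
2. Independently draw decoys $u_1,\dots,u_M$ from $Q$, and random grids of mesh $\alpha$ and $\beta$.
3. In one batch, with tolerance $\tau_0$, ask the queries $f_{u_k}(x)\psi_i(x)$ and $y\psi_i(x)$, for all $k\le M$ and $i\le N$.
4. Round the answers of the first kind to the $\alpha$-grid, obtaining $a_{ki}$. By a fixed rule depending only on the decoys, the tests and the $a_{ki}$, choose a distribution $\hat D$ on $X$ such that $|\langle f_{u_k},\psi_i\rangle_{\hat D}-a_{ki}|\le\alpha$ for all $k,i$.
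5. Round the answers of the second kind to the $\beta$-grid, obtaining $z_i$.
6. Return $Q'$, which is $Q$ conditioned on the cell $\{u:[\langle f_u,\psi_i\rangle_{\hat D}]_\beta=z_i\text{ for all }i\}$.

If no $\hat D$ exists, or the cell has probability zero, return $Q$.

**Figure 1:** Procedure Refine.

---

To analyze Refine, we compare it with an *ideal run*. This uses the same decoys and grids, but ignores the oracle and sets

$$a_{ki}=[\langle f_{u_k},\psi_i\rangle_D]_\alpha,\qquad z_i=[\langle f_w,\psi_i\rangle_{\hat D}]_\beta .$$

Step 4 always succeeds in the ideal run, since $D$ itself qualifies. The *record* of a run consists of the decoys, the grids, the $a_{ki}$, $\hat D$ and the $z_i$.

**Lemma 3** *Fix $D$ and the inputs of Refine. Draw $w$ from $Q$, independently of the procedure's random choices. Let $R$ and $Q'$ be the record and output of the ideal run.*

*(a) The conditional distribution of $w$ given $R$ is $Q'$.*

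*(b) With probability at least $1-\delta$, every choice of valid answers gives the actual run the record $R$.*

*(c) If, given $R$, we draw $w'$ from $Q'$ independently of $w$, then*

$$\mathbf E\max_{i\le N}|\langle f_w-f_{w'},\psi_i\rangle_D|\le2\beta.$$

**Proof:** Every part of $R$ other than $z$ is independent of $w$. Once those parts are fixed, the possible values of $z$ partition $W$ into finitely many cells, and $z$ names the cell containing $w$. This cell almost surely has positive probability. This proves (a).

Define the error of the fitted distribution at $u$ by

$$\Delta_i(u)=|\langle f_u,\psi_i\rangle_D-\langle f_u,\psi_i\rangle_{\hat D}|.$$

On a decoy $u_k$, both inner products are within $\alpha$ of $a_{ki}$, so $\Delta_i(u_k)\le2\alpha$. Also, $\Delta_i$ is the absolute value of a function in the class of Lemma 1(a), with $\sigma=\psi_i\cdot(D-\hat D)$. Since $w$ is independent of the decoys and of $\hat D$,

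$$\mathbf E\,\Delta_i(w)\le2\alpha+c\sqrt{d/M}\le3\alpha. \tag{2}$$

For (b), consider first the $MN$ queries that ignore the label. The valid answers to each form an interval of length $2\tau_0$. The probability that any of these intervals meets the $\alpha$-grid is at most $2MN\tau_0/\alpha=\delta/2$. If none does, the two runs have the same $a_{ki}$, and so the same $\hat D$.

Next, every valid answer to $y\psi_i(x)$ lies in the interval with center $\langle f_w,\psi_i\rangle_{\hat D}$ and radius $\Delta_i(w)+\tau_0$, where $\hat D$ is that of the ideal run. These intervals are independent of the $\beta$-grid. By (2), the probability that any of them meets it is at most

$$\frac{2N(3\alpha+\tau_0)}{\beta}\le\frac{8N\alpha}{\beta}=\frac\delta2.$$

If none does, the two runs have the same $z$. This proves (b).

By (a), the pairs $(R,w)$ and $(R,w')$ have the same distribution. Hence (2) holds for $w'$ as well. Since $w$ and $w'$ lie in the same cell, $|\langle f_w-f_{w'},\psi_i\rangle_{\hat D}|\le\beta$ for all $i$. Therefore

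$$\max_i|\langle f_w-f_{w'},\psi_i\rangle_D|\le\beta+\sum_i\big(\Delta_i(w)+\Delta_i(w')\big).$$

The expectation of the right side is at most $\beta+6N\alpha\le2\beta$. □

Note that $\hat D$ need not resemble $D$, and may be badly wrong about some concepts. The lemma uses its accuracy only at $w$ and $w'$.

**Theorem 4** *Let $P$ be any prior on halfspaces in $\mathbb R^n$, and let $\epsilon,\gamma\in(0,1]$. There is a one-round learner that makes $O(n^5/(\epsilon^4\gamma^2))$ queries of tolerance $\Omega(\epsilon^7\gamma^3/n^{6.5})$, outputs a halfspace, and on every $D$ has error at most*

$$\epsilon+\mathbf{Pr}_{w\sim P,\,x\sim D}\big(x\ne0\text{ and }|w\cdot\bar x|<\gamma\big).$$

*If $P$ is uniform on the sphere, then $O(n^6/\epsilon^6)$ queries of tolerance $\Omega(\epsilon^{10}/n^8)$, in one round, give error at most $\epsilon$ on every $D$.*

**Proof:** Run Refine with

$$Q=P,\qquad \psi_i(x)=\bar x_i\ \ (i\le n),\qquad\beta=\frac{\epsilon\gamma}{4\sqrt n},\qquad\delta=\frac\epsilon2.$$

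Output $f_{w'}$, where $w'$ is drawn from $Q'$. Here $d=N=n$, so $\alpha=\Theta(\epsilon^2\gamma/n^{1.5})$ and $M=\Theta(n^4/(\epsilon^4\gamma^2))$. This gives the stated number of queries and tolerance.

Consider the ideal run. The quantity $(f_w(x)-f_{w'}(x))\,(w-w')\cdot\bar x$ is zero where the two halfspaces agree, and is at least $2|w\cdot\bar x|$ where they disagree. Thus

$$
\begin{aligned}
2\gamma\,\mathbf{Pr}_x\big(f_w(x)\ne f_{w'}(x),\ |w\cdot\bar x|\ge\gamma\big)
&\le\sum_i(w_i-w_i')\langle f_w-f_{w'},\psi_i\rangle_D\\
&\le2\sqrt n\,\max_i|\langle f_w-f_{w'},\psi_i\rangle_D|.
\end{aligned}
$$

By Lemma 3(c), the probability on the left has expectation at most $2\sqrt n\beta/\gamma=\epsilon/2$. All halfspaces agree at $x=0$. By Lemma 3(b), passing to the actual run adds at most $\epsilon/2$ to the error. This proves the first claim.

If $w$ is uniform on the sphere, then $\mathbf{Pr}(|w\cdot\bar x|<\gamma)\le\gamma\sqrt n$ for each $x\neq0$. Indeed, for $n\ge3$ the density of $w\cdot\bar x$ is at most $\sqrt{n/(2\pi)}$, and for $n=2$ the probability is $(2/\pi)\arcsin\gamma\le\gamma$. Now apply the first claim with $\epsilon/2$ in place of $\epsilon$ and with $\gamma=\epsilon/(2\sqrt n)$. □

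**Corollary 5** *For $\epsilon,\xi\in(0,1]$, there is a noninteractive $\xi$-locally private protocol that learns a uniformly random halfspace to expected error $\epsilon$ on every $D$. It has $\mathrm{poly}(n,1/\epsilon,1/\xi)$ users, each sending one bit.*

**Proof:** We use randomized response, as in [14]. Take the learner of Theorem 4 for error $\epsilon/2$, and suppose it makes $q$ queries of tolerance $\tau$. Let $\lambda=\tanh(\xi/2)$.

A user assigned the query $\phi$ sends a random sign with expectation $\lambda\phi(x,y)$. This is $\xi$-locally private, because $(1+\lambda)/(1-\lambda)=e^\xi$. Assign $O(\log(4q/\epsilon)/(\lambda\tau)^2)$ users to each query, and answer it with their average divided by $\lambda$.

By Hoeffding's inequality, all answers are valid with probability at least $1-\epsilon/2$. Lemma 3(b) covers all valid answers simultaneously, so the analysis of Theorem 4 applies. □

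The independence of $D$ and $w$ is essential.

**Proposition 6 (from [5])** *Suppose that $w$ is uniform on the sphere, but that a randomized adversary chooses $D$ after seeing $w$. A one-round learner with $q$ queries, tolerance $\tau$ and expected error at most $1/4$ must have $\max(q,1/\tau)\ge\exp(n^{\Omega(1)})$. A noninteractive $1$-locally private protocol with this error needs $\exp(n^{\Omega(1)})$ users.*

**Proof:** Dagan and Feldman [5] prove these bounds for learners that must succeed on every pair consisting of a halfspace and a distribution. Given any such pair, apply a uniformly random rotation to the examples. The rotated target is uniform, and the rotated distribution is a permissible choice for the adversary. Queries, users' instructions and hypotheses can all be composed with the rotation. So a learner for the setting of the proposition yields one that succeeds on every pair, at the same cost. □

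The argument for Theorem 4 also handles monotone links. Logistic regression is the case $g(t)=\tanh(t/2)$ of the next result.

**Theorem 7** *Let $g:\mathbb R\to[-1,1]$ be a known nondecreasing $1$-Lipschitz function. Let $f_w(x)=g(w\cdot x)$, where $\|x\|_2\le1$, $\|w\|_2\le\Lambda$ and $\Lambda\ge1$. For every prior and every $\epsilon\in(0,1]$, there is a one-round learner with error at most $\epsilon$ on every $D$. Its number of queries and inverse tolerance are $\mathrm{poly}(n,\Lambda,1/\epsilon)$.*

**Proof:** The dual VC dimension is at most $n+1$. Run Refine on the prior with $\psi_i(x)=x_i$, $\beta=\epsilon^2/(4\Lambda\sqrt n)$ and $\delta=\epsilon/2$. Output $f_{w'}$ with $w'\sim Q'$.

Since $(g(a)-g(b))^2\le(g(a)-g(b))(a-b)$, the ideal run satisfies

$$\mathbf E\|f_w-f_{w'}\|_D^2\le\mathbf E\sum_i(w_i-w_i')\langle f_w-f_{w'},\psi_i\rangle_D\le4\Lambda\sqrt n\,\beta=\epsilon^2.$$

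Its error is therefore at most $\epsilon/2$. Lemma 3(b) adds at most $\epsilon/2$. □

For a general class, there is no evident choice of test functions, and the useful tests may depend on $D$. We show that random concepts from the current distribution always serve. The learner is given in Figure 2.

---

1. Set $\beta=\Big(\dfrac{\epsilon\tau^2}{6rq}\Big)^2$, $\ N=\Big\lceil\dfrac4{\beta^2}\Big\rceil$, $\ \delta=\dfrac\epsilon{2r}$ and $P_0=P$.
2. For $j=1,\dots,r$: draw landmarks $v_1,\dots,v_N$ independently from $P_{j-1}$, and let $P_j$ be the output of Refine on $P_{j-1}$, with tests $f_{v_1},\dots,f_{v_N}$ and parameters $\beta,\delta$.
3. Output $h$, where $h(x)$ is the least median of $f_u(x)$ for $u\sim P_r$.

**Figure 2:** Algorithm $U$ from Theorem 9.

---

The ideal run of $U$ uses the ideal run of Refine in each round. Let $T_j$ consist of its landmarks and records from the first $j$ rounds. Given $T_{j-1}$, the new landmarks are independent of $w$. By induction and Lemma 3(a), the conditional distribution of $w$ given $T_j$ is $P_j$.

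The next lemma says that one round of $U$ nearly determines the answer to any query that could have been asked in that round.

**Lemma 8** *In the ideal run of $U$, fix $T_{j-1}$ and any $\psi:X\to[-1,1]$. Then*

$$\mathbf E\Big[\big(\langle\psi,f_w\rangle_D-\mathbf E_{u\sim P_j}\langle\psi,f_u\rangle_D\big)^2\ \Big|\ T_{j-1}\Big]\le3\sqrt\beta.$$

**Proof:** All expectations are conditional on $T_{j-1}$. Given $T_j$, draw $w'$ from $P_j$ independently of $w$, and let $g=f_w-f_{w'}$. The quantity to be bounded equals $\frac12\mathbf E\langle\psi,g\rangle_D^2$.

By Lemma 3(c), the average of $|\langle g,f_{v_i}\rangle_D|$ over the landmarks has expectation at most $2\beta$. The function $g$ depends on the landmarks, but $\|g\|_D\le2$, and Lemma 1(b) is uniform over such functions. So for a fresh $v\sim P_{j-1}$,

$$\mathbf E|\langle g,f_v\rangle_D|\le2\beta+4/\sqrt N\le4\beta.$$

Let $\tilde g=f_{\tilde w}-f_{\tilde w'}$ be an independent copy of $g$, obtained by redrawing both the target and round $j$. Each of $\tilde w$ and $\tilde w'$ has distribution $P_{j-1}$ and is independent of $g$. Hence $\mathbf E|\langle g,\tilde g\rangle_D|\le8\beta$.

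Since $|\langle g,\tilde g\rangle_D|\le4$, we get $\mathbf E\langle g,\tilde g\rangle_D^2\le32\beta$. By Lemma 2,

$$\tfrac12\mathbf E\langle\psi,g\rangle_D^2\le\sqrt{8\beta}\le3\sqrt\beta.\qquad\square$$

**Theorem 9** *Let $P$ be any prior on a class of dual VC dimension at most $d$. Let $r,q$ be positive integers, and let $\tau,\epsilon\in(0,1]$. Algorithm $U$ uses $r$ rounds, and its number of queries and inverse tolerance are $\mathrm{poly}(d,r,q,1/\tau,1/\epsilon)$. It has the following property for every distribution $D$.*

*Suppose that some $r$-round learner $B$, which may depend arbitrarily on $D$, makes at most $q$ queries of tolerance $\tau$ per round and has error at most $\eta$ on $D$. Then $U$ has error at most $\eta+\epsilon$ on $D$.*

**Proof:** The resource bounds follow from Figures 1 and 2. Fix $D$ and $B$, and let $\omega$ denote the random choices of $B$. These are independent of $w$ and of the choices of $U$.

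For the analysis only, we simulate $B$ beside the ideal run of $U$. When $B$ asks $\phi_0(x)+y\psi(x)$ in round $j$, we answer

$$\mathbf E_D\phi_0+\mathbf E_{u\sim P_j}\langle\psi,f_u\rangle_D. \tag{3}$$

If $B$ is undefined on some sequence of answers, we extend it arbitrarily. By induction, its queries in round $j$ are determined by $(\omega,T_{j-1})$, and its output $h_B$ is determined by $(\omega,T_r)$.

Condition on $(\omega,T_{j-1})$. By (1), Lemma 8 and Markov's inequality, each answer in round $j$ is invalid with probability at most $3\sqrt\beta/\tau^2$. So the probability that any answer in the simulation is invalid is at most

$$3rq\sqrt\beta/\tau^2=\epsilon/2.$$

Now consider the oracle that privately carries out the ideal run of $U$, answers (3) when that is valid, and otherwise gives the exact expectation. It is a legitimate oracle, so $B$ has expected error at most $\eta$ against it. The resulting execution agrees with our simulation except with probability $\epsilon/2$. Therefore

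$$\mathbf E\,\mathrm{err}_D(h_B,w)\le\eta+\epsilon/2.$$

Given $(\omega,T_r)$, the function $h_B$ is fixed and $w$ has distribution $P_r$. For each $x$, a median minimizes $\mathbf E_{w\sim P_r}|t-f_w(x)|$ over $t$. Integrating over $x\sim D$ shows that the output of the ideal run has expected error no greater than that of $h_B$.

Finally, apply Lemma 3(b) to each round of the ideal run. Except with probability $r\delta=\epsilon/2$, induction on the rounds shows that the actual run has the same records, whatever valid answers it receives. It then has the same output. □

For $\pm1$-valued concepts, the hypothesis of $U$ is a majority vote under $P_r$. Since $B$ may know $D$, the theorem also covers competitors that have unlimited unlabeled data.

We close by showing that Theorem 4 does not extend to all priors without a margin term. We use the theorem of Hobby and Rice [13]: given $k$ integrable functions on an interval, there is a $\pm1$-valued function with at most $k$ sign changes whose integral against each of them is zero.

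**Theorem 10** *For all large $n$, there are a distribution $D$ on $\mathbb R^n$, a prior on halfspaces, and a number $L=n^{\Omega(\log n/\log\log n)}$ with the following property. For every one-round learner making at most $L$ queries of tolerance $1/L$, even one that knows $D$, some oracle forces expected error at least $1/(6n)$.*

**Proof:** Let

$$k=\Big\lfloor\frac{\ln n}{3\ln\ln n}\Big\rfloor,\qquad m=\lceil16k\ln n\rceil,\qquad L=n^{k/4}.$$

For large $n$, there are at most $(m+1)^{k+2}\le n$ monomials of degree at most $k+2$ in $m$ variables. Let $D$ be the distribution of the vector of these monomials, padded with zeros, at a standard Gaussian point $z\in\mathbb R^m$.

Let $p$ be the standard normal density, and let $I=[-1/n,1/n]$. By [13], there is $s:I\to\{-1,1\}$ with at most $k$ sign changes such that

$$\int_I s(t)\,t^j\,p(t)\,dt=0\qquad(0\le j<k). \tag{4}$$

Put $s=0$ outside $I$. For $b\in\{-1,1\}$, let $F_b$ equal $bs$ on $I$ and $1$ elsewhere. It has at most $k+2$ sign changes, so it agrees almost everywhere with the sign of a polynomial of degree at most $k+2$. For each unit vector $v\in\mathbb R^m$, the function $F_b(v\cdot z)$ therefore agrees almost surely with a halfspace in the monomials. The prior chooses $v$ and $b$ uniformly and independently.

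Let $g_v(z)=s(v\cdot z)$. If $\rho=v\cdot v'$ satisfies $|\rho|\le1/2$, then

$$\langle g_v,g_{v'}\rangle_D=\int_I\int_I s(t)s(t')K(t,t')\,p(t)p(t')\,dt\,dt',$$

where

$$K(t,t')=\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{2\rho tt'-\rho^2(t^2+t'^2)}{2(1-\rho^2)}\Big).$$

For $t'\in I$ and complex $|t|\le1$, we have $|K(t,t')|\le4$. By Cauchy's estimates, $K(\cdot,t')$ is within $8n^{-k}$ on $I$ of its Taylor polynomial of degree $k-1$. Then (4) gives $|\langle g_v,g_{v'}\rangle_D|\le8n^{-k}$.

For independent uniform $v$ and $v'$, the usual bound for spherical caps gives $\mathbf{Pr}(|\rho|>1/2)\le2e^{-m/8}\le2n^{-2k}$. Hence $\mathbf E\langle g_v,g_{v'}\rangle_D^2\le66n^{-2k}$. By Lemma 2, every $\psi$ with $|\psi|\le1$ satisfies

$$\mathbf E_v\langle\psi,g_v\rangle_D^2\le9n^{-k}.$$

By (1), the expectation of a query is a quantity not depending on $b$, plus $b\langle\psi,g_v\rangle_D$. Let the oracle omit this last term whenever the result is valid, and otherwise answer exactly. The queries of a one-round learner are independent of $v$. So the term is omitted from every answer, except with probability at most $9L^3n^{-k}\le1/2$.

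The event that it is always omitted depends only on $v$ and the learner's random choices. On that event, the hypothesis does not depend on $b$. Its error, averaged over $b$, is then at least

$$\tfrac12\,\mathbf{Pr}(v\cdot z\in I)\ge\frac1{3n}.$$

The expected error is therefore at least $1/(6n)$. □
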